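# Global Convergence of EM for Two-component Student $t$ and Log-concave Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The EM algorithm is known to locate the centers of a balanced mixture of two Gaussians from almost every starting point. For general log-concave components, this has been proved only for a least squares surrogate of EM [Qian et al. 2019], and that result excludes heavy tails. We prove that EM itself converges globally, at every separation, for three kinds of component. They are Student $t$ densities in any dimension, symmetric log-concave densities on the line with polynomially growing score, and a class of spherical log-concave densities in any dimension that contains the Laplace, logistic and hyperbolic laws. The basin of attraction of each center is an entire open half space. For smooth components, one random start yields an asymptotically efficient estimator. Examples show that the likelihood can have spurious local maxima outside these classes.

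## 1 Introduction

Since the work of Dempster et al. [6], the EM algorithm has been the standard way to fit a mixture by maximum likelihood. Its classical theory [13] promises only a stationary point, and the general rates in [2] need a start near the truth. Global results are known for Gaussian components. With two equally weighted Gaussians, EM converges from almost every start [5, 15] and is nearly minimax optimal [14]. With three it can fail [8], although learning the weights restores global convergence on the line [16]. Mixtures of exponential densities are studied in [4].

When outliers are expected, Gaussian components are routinely replaced by Student $t$ components [10] or by others with heavier tails. Much less is known about these location mixtures. Barazandeh and Razaviyayn [3] studied two univariate Laplace components. The closest work is that of Qian, Zhang and Chen [11], who treat two spherical log-concave components. Because the M-step has no closed form, they replace it by least squares, and they prove global convergence of the resulting algorithm. That algorithm does not in general solve the likelihood equation. Their result therefore leaves open whether EM converges globally, and even whether the likelihood has spurious local maxima. We know of no global result for $t$ mixtures.

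We settle both questions for the balanced two-component $t$ mixture in every dimension, for log-concave mixtures on the line, and for a class of spherical log-concave mixtures that includes every log-concave Gaussian scale mixture. No separation condition is imposed. Components with tails lighter than Gaussian are covered only in one dimension.

Section 2 defines the models and their EM operators. Section 3 describes the stationary points of the likelihood and proves global convergence of the population iterates. Section 4 treats the sample iterates from a random start. The longer proofs, including the one-dimensional inequalities on which the results rest, are in the Appendix (Section 5).

## 2 EM iterates

Let $f=e^{-g}$ be a positive density on $\mathbb R^d$ with $g(x)=G(\|x\|^2)$. We observe copies of $Y\sim p_{\theta^*}$, where $\theta^*\neq0$ and
$$p_\theta(y):=\tfrac12 f(y-\theta)+\tfrac12 f(y+\theta).$$
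An elliptical model with known scatter matrix and known center of symmetry takes this form after an affine change of variables. We assume one of the following.

**(L)** The function $g$ is convex, $\|\nabla g\|$ grows at most polynomially, and either $d=1$ or $G$ is concave.

**(T)** $f(x)\propto(\nu+\|x\|^2)^{-(\nu+d)/2}$ for some $\nu>0$.

Every Gaussian scale mixture has concave $G$, because a mixture of exponentials is log-convex. In any dimension, (L) includes $g(x)=\|x\|^b$ for $1\le b\le2$, the logistic $2\log\cosh(\|x\|/2)$ and the hyperbolic $\sqrt{1+\|x\|^2}$, up to normalizing constants. Case (T) includes the Cauchy law.

Put $\psi(x):=2G'(\|x\|^2)$, so that $\nabla g(x)=\psi(x)x$. The population log likelihood and the posterior weight of the first component are
$$L(\theta):=\mathbb E\log p_\theta(Y),\qquad \omega_\theta(y):=\frac{f(y-\theta)}{f(y-\theta)+f(y+\theta)}.$$
We write $w_\theta:=2\omega_\theta-1$. Since $Y$ is symmetric and $\omega_\theta(-y)=1-\omega_\theta(y)$,
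$$\nabla L(\theta)=2\,\mathbb E\,\omega_\theta(Y)\nabla g(Y-\theta).\tag{2.1}$$

The population EM operator is $M(\theta):=\arg\min_\eta Q(\eta|\theta)$. In case (L) the latent variable is the label, and
$$Q(\eta|\theta):=2\,\mathbb E\,\omega_\theta(Y)\,[g(Y-\eta)-g(Y-\theta)].$$
In case (T) we use the standard algorithm [10], in which the label and the Gaussian scale are both latent. Then
$$Q(\eta|\theta):=\mathbb E\,\omega_\theta(Y)\psi(Y-\theta)\,[\|Y-\eta\|^2-\|Y-\theta\|^2],$$
so that
$$M(\theta)=\frac{\mathbb E\,\omega_\theta(Y)\psi(Y-\theta)Y}{\mathbb E\,\omega_\theta(Y)\psi(Y-\theta)}.\tag{2.2}$$
The sample versions $L_n$, $Q_n$ and $M_n$ replace $\mathbb E$ by the average over the $2n$ points $\pm Y_1,\dots,\pm Y_n$.

The first lemma collects familiar properties of EM [6, 13]. They are verified for our models in Section 5.1.

**Lemma 1.** *The function $L$ is $C^2$ and tends to $-\infty$ as $\|\theta\|\to\infty$. The function $Q(\cdot|\theta)$ has a positive definite Hessian and a unique minimizer, and $M$ is $C^1$. Moreover:*

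1. *If $\nabla L(\theta)=0$, then $M(\theta)=\theta$. Otherwise $L(M(\theta))>L(\theta)$.*
2. *At a fixed point, $DM(\theta)=I+H_\theta^{-1}\nabla^2L(\theta)$, where $H_\theta:=\nabla^2_\eta Q(\theta|\theta)$. Also $H_\theta+\nabla^2L(\theta)\succeq0$.*
3. *The matrix $-\nabla^2L(\theta^*)$ is the Fisher information $\mathcal I$, and $\mathcal I\succ0$.*
4. *If $U$ is orthogonal and $U\theta^*=\pm\theta^*$, then $L(U\theta)=L(\theta)$ and $M(U\theta)=UM(\theta)$.*

From here on, $e:=\theta^*/\|\theta^*\|$, and $\angle(\theta)$ is the angle between $\theta\ne0$ and $\theta^*$.

## 3 Iteration error bounds

Our first result is that the likelihood has no spurious local maxima.

**Theorem 1.** *Assume (L) or (T). Every stationary point of $L$ other than $\pm\theta^*$ is orthogonal to $\theta^*$, and $\pm\theta^*$ are the only local maximizers of $L$.*

As in [11, 15], we treat length and direction separately. The next two lemmas are proved in Sections 5.2–5.5.

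**Lemma 2.** *For $a>0$, the number $\langle\nabla L(ae),e\rangle$ has the sign of $\|\theta^*\|-a$. In addition, $e^\top\nabla^2L(0)\,e>0$.*

**Lemma 3.** *If $\theta\neq0$, then $M(\theta)\ne0$. If $a>0$, then $M(ae)$ is a positive multiple of $e$. Suppose next that $e_1,e_2$ are orthonormal, $\theta=ae_1$ and $\theta^*=\alpha e_1+\beta e_2$, with $a,\alpha,\beta>0$. Then $\langle\nabla L(\theta),e_2\rangle>0$, and $M(\theta)$ is a nonnegative combination of $e_1$ and $e_2$.*

*Proof of Theorem 1.* By Lemma 3 and the evenness of $L$, a stationary point is parallel or orthogonal to $\theta^*$. By Lemma 2, the parallel ones are $0$ and $\pm\theta^*$, and $0$ is not a local maximizer. If $\theta\ne0$ is orthogonal to $\theta^*$, Lemma 3 shows that $L$ strictly increases as $\theta$ is rotated toward $\theta^*$. Finally, $\pm\theta^*$ are global maximizers by Jensen's inequality. ∎

Define the half space
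$$\mathcal H:=\{\theta:\langle\theta,\theta^*\rangle>0\}.$$
Lemma 3 says that $M$ turns points of $\mathcal H$ toward $\theta^*$, but it does not exclude overshooting. The following lemma keeps the direction of the iterates away from the boundary of $\mathcal H$.

**Lemma 4.** *For every $R>0$ there is a $\varphi_R<\pi/2$ such that*
$$\angle(M(\theta))\le\max\{\angle(\theta),\varphi_R\}$$
*for all $\theta\in\mathcal H$ with $\|\theta\|\le R$.*

*Proof.* Write $M(ae)=m(a)e$. By reflection symmetry, $e$ is an eigenvector of both $H_0$ and $\nabla^2L(0)$. Lemmas 1 and 2 give
$$m(0)=0,\qquad m'(0)=1+\frac{e^\top\nabla^2L(0)e}{e^\top H_0e}>1.\tag{3.1}$$
Since $m>0$ on $(0,R]$, there is a $c>0$ with $m(a)\ge ca$ on that interval. Let $K$ be a Lipschitz constant of $M$ on the ball of radius $R$, and put $\varphi_0:=\arctan(c/2K)$.

Suppose $\angle(\theta)\le\varphi_0$, and let $a=\langle\theta,e\rangle$. Then
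$$\|M(\theta)-m(a)e\|\le Ka\tan\varphi_0\le m(a)/2,$$
so $\angle(M(\theta))\le\pi/6$.

Suppose instead that $\angle(\theta)>\varphi_0$. By Lemma 3, $\angle(M(\theta))=|\angle(\theta)-\tau|$ for some $\tau\in[0,\pi/2]$. This is at most $\max\{\angle(\theta),\pi/2-\varphi_0\}$. We may therefore take $\varphi_R=\max\{\pi/6,\pi/2-\varphi_0\}$. ∎

**Theorem 2.** *Assume (L) or (T). There is a $\gamma<1$, depending only on $f$ and $\theta^*$, with the following property. For each compact $\mathcal K\subset\mathcal H$ there is a $C$ such that the iterates $\theta_{k+1}=M(\theta_k)$ satisfy*
$$\|\theta_k-\theta^*\|\le C\gamma^k\qquad\text{for all }\theta_0\in\mathcal K\text{ and }k\ge0.$$

*Proof.* Fix $\theta_0\in\mathcal H$. The values $L(\theta_k)$ are nondecreasing, so the iterates lie in a ball of some radius $R$. Every limit point $\bar\theta$ satisfies $L(M(\bar\theta))=L(\bar\theta)$, so it is stationary and fixed by $M$. It follows that $\|\theta_{k+1}-\theta_k\|\to0$.

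By Lemma 4, $\angle(\theta_k)\le\max\{\angle(\theta_0),\varphi_R\}<\pi/2$ for all $k$. By Theorem 1, the only stationary points in the closure of this cone are $0$ and $\theta^*$. The steps tend to zero, so the sequence converges to one of these two points.

To exclude $0$, write $\theta=ae+v$ with $v\perp e$. The function $\langle M(ae+v),e\rangle$ is $C^1$, and it is odd in $a$ by Lemma 1. By (3.1), its derivative in $a$ exceeds one near the origin. Hence $\langle M(\theta),e\rangle>\langle\theta,e\rangle>0$ for all $\theta\in\mathcal H$ near the origin. This rules out $\theta_k\to0$, so $\theta_k\to\theta^*$.

By Lemma 1, $DM(\theta^*)=I-H_{\theta^*}^{-1}\mathcal I$ is self-adjoint for the inner product defined by $H_{\theta^*}$, with eigenvalues in $[0,1)$. Thus there are a $\gamma<1$ and a closed ball $\mathcal E$ about $\theta^*$ in that norm on which $DM$ has norm less than $\gamma$. Each $\theta_0\in\mathcal K$ has a neighborhood that enters the interior of $\mathcal E$ after finitely many steps and remains there. By compactness, one number of steps serves for all of $\mathcal K$, and the bound follows. ∎

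**Remark.** By symmetry, $-\mathcal H$ is attracted to $-\theta^*$, and the hyperplane orthogonal to $\theta^*$ is invariant. The basin of attraction of $\theta^*$ is therefore exactly $\mathcal H$.

The theorems extend neither to all symmetric log-concave densities nor to all Gaussian scale mixtures. The following is proved in Section 5.6.

**Proposition 3.** *For each of the following kinds of density, there are an $f$ and a $\theta^*$ such that $L$ has a local maximizer other than $\pm\theta^*$:*

1. *a product of two identical symmetric log-concave densities on $\mathbb R^2$;*
2. *a scale mixture of two centered Gaussians on $\mathbb R$.*

## 4 Initialization strategy

Since $\theta$ and $-\theta$ describe the same mixture, the only unsuccessful starts lie on one hyperplane. Any initializer with a density avoids them. This conclusion carries over to large samples.

**Theorem 4.** *Assume (T), or assume (L) with $g$ strictly convex and $C^2$ and with $\nabla^2g$ of polynomial growth. Keep $f$ and $\theta^*$ fixed. There are estimators $\hat\theta^{(n)}$, which almost surely solve $\nabla L_n=0$ for all large $n$, such that*
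$$\sqrt n\,(\hat\theta^{(n)}-\theta^*)\Rightarrow N(0,\mathcal I^{-1}).$$
*Let $\hat\theta_0$ be drawn from any density, independently of the data, and let $s$ be the sign of $\langle\hat\theta_0,\theta^*\rangle$. Almost surely, for all large $n$, the iterates $\hat\theta_{k+1}=M_n(\hat\theta_k)$ satisfy*
$$\|\hat\theta_k-s\,\hat\theta^{(n)}\|\le C\gamma^k\qquad\text{for all }k\ge0.$$
*Here $\gamma$ is as in Theorem 2, and $C$ depends only on $f$, $\theta^*$ and $\hat\theta_0$.*

*Proof.* Condition on $\hat\theta_0$. Since $M_n$ is odd, we may assume $s=1$.

The summands of $\nabla_\eta Q_n(\eta|\theta)$ and their first derivatives are continuous in $(\eta,\theta)$ and have integrable envelopes on compact sets. By the uniform law of large numbers, almost surely $\nabla_\eta Q_n\to\nabla_\eta Q$ in $C^1$ on compact sets. Convexity and the implicit function theorem then give $M_n\to M$ in the same sense. Also $\nabla^2L_n\to\nabla^2L$ locally uniformly, because $\nabla L_n(\theta)=-\nabla_\eta Q_n(\theta|\theta)$.

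For large $n$, then, $M_n$ is a $\gamma$-contraction of $\mathcal E$ into itself. Let $\hat\theta^{(n)}$ be its fixed point there. It solves the likelihood equation and tends to $\theta^*$. Expanding $\nabla L_n$ about $\theta^*$ and applying the central limit theorem gives the normal limit.

By Theorem 2, some iterate $M^T(\hat\theta_0)$ lies in the interior of $\mathcal E$. The first $T$ sample iterates converge to the population iterates, so $\hat\theta_T\in\mathcal E$ for large $n$. The contraction gives the bound. ∎

**Remark.** The limit attains the Cramér–Rao bound, which is the reason to keep the exact M-step. We do not track how $C$, $\gamma$ or the required sample size depend on $d$.

## 5 Appendix

### 5.1 Regularity of the operator

*Proof of Lemma 1.* In case (T), the integrand of $\nabla_\eta Q$ and its first derivatives are continuous and bounded, locally uniformly in $(\eta,\theta)$. The Hessian in $\eta$ is a positive multiple of the identity.

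In case (L), put $\mu_\theta:=p_{\theta^*}\omega_\theta$. Then
$$\nabla_\eta Q(\eta|\theta)=-2\int\mu_\theta(z+\eta)\nabla g(z)\,dz.$$
The function $\mu_\theta(z+\eta)$ is locally Lipschitz in $(\eta,\theta)$. At a given $(\eta,\theta)$, its derivative exists and is continuous for almost every $z$, because $g$ is convex. The derivative is dominated by a polynomial times an exponentially decaying function of $z$. So $\nabla_\eta Q$ is $C^1$. For $v\ne0$,
$$v^\top\nabla_\eta^2Q\,v=2\int\mu_\theta(z+\eta)\,\partial_v^2g(dz)>0,$$
since $\partial^2_vg$ is a nonnegative measure that is nonzero because $g\to\infty$.

In both cases $Q(\cdot|\theta)$ is coercive, so $M$ is well defined and is $C^1$ by the implicit function theorem. By (2.1), $\nabla L(\theta)=-\nabla_\eta Q(\theta|\theta)$, so $L$ is $C^2$. Fatou's lemma shows that $L\to-\infty$.

Jensen's inequality, together with concavity of $G$ in case (T), gives $L(\eta)+Q(\eta|\theta)\ge L(\theta)$, with equality at $\eta=\theta$. This proves part 1 and the matrix inequality in part 2. The formula for $DM$ follows by differentiating $\nabla_\eta Q(M(\theta)|\theta)=0$ and $\nabla L(\theta)=-\nabla_\eta Q(\theta|\theta)$.

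For part 3, write $\nabla L(\theta)=\int(p_{\theta^*}-p_\theta)\nabla_\theta\log p_\theta$ and take difference quotients at $\theta^*$. If $v^\top\mathcal Iv=0$ for some $v\ne0$, the integrable function $f(y-\theta^*)-f(y+\theta^*)$ is constant in direction $v$. It is then zero, which forces $\theta^*=0$. Part 4 holds because $UY$ has the law of $Y$. ∎

### 5.2 Integration by parts on the line

Let $f=e^{-g}$ be an even density on $\mathbb R$. For a fitted center $a>0$ and a true center $t>0$, set
$$A(x):=f(x-a),\quad B(x):=f(x+a),\quad \omega:=\frac{A}{A+B},\quad w:=\frac{A-B}{A+B},\quad \rho:=\frac{p_t}{p_a}.$$
The derivative of the population log likelihood is $h(a,t):=\int p_t\,\partial_a\log p_a$. Since $\partial_ap_a=-(A-B)'/2$, integration by parts gives
$$h(a,t)=\int_0^\infty(A-B)\,\rho'\,dx=\int_{\mathbb R}w\,\Big(p_t'-p_t\frac{p_a'}{p_a}\Big)dx.\tag{5.1}$$
For Gaussian $f$ this step is Stein's lemma [12], which was applied to the EM operator in [9].

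For the densities below, $w/a\to g'$ almost everywhere as $a\downarrow0$, and dominated convergence gives
$$h_0(t):=\lim_{a\downarrow0}\frac{h(a,t)}a=\int_{\mathbb R} g'\,(p_t'+p_tg')\,dx=2\int_0^\infty|f'|\,\Big(\frac{p_t}f\Big)'dx.\tag{5.2}$$

**Lemma 5.** *Suppose that $g$ is convex with $g'$ of polynomial growth, or that $f(x)\propto(1+x^2)^{-\kappa}$ with $\kappa>1/2$. Then $h(a,t)$ has the sign of $t-a$, and $h_0(t)>0$.*

For Gaussian $f$, the ratio $\rho$ is monotone on $(0,\infty)$, and the sign is immediate from (5.1). This monotonicity is not available here. For example, $\rho$ returns to one at infinity in the Student case. We prove Lemma 5 in the next two subsections, after noting its consequence.

*Proof of Lemma 2.* Write $y=xe+v$ with $v\perp e$. After normalization and rescaling, each slice $x\mapsto f(xe+v)$ satisfies the hypotheses of Lemma 5. By Fubini's theorem, $\langle\nabla L(ae),e\rangle$ is an integral over $v$ of terms with the sign of $\|\theta^*\|-a$. Divide by $a$ and let $a\downarrow0$. Fatou's lemma and the positivity of $h_0$ give $e^\top\nabla^2L(0)e>0$. ∎

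### 5.3 Log-concave components

*Proof of Lemma 5 for convex $g$.* The function $g'$ is odd and nondecreasing. Hence $f(x-u)/f(x-u')$ is nondecreasing in $x$ whenever $u\ge u'$. In particular,
$$w'=\tfrac12(1-w^2)\,[g'(x+a)-g'(x-a)]\ge0.\tag{5.3}$$
Clearly $h(a,a)=0$.

*The limit at zero.* If $Z\sim f$, then (5.2) gives
$$\begin{aligned}h_0(t)&=\mathbb E\,g'(Z+t)[g'(Z+t)-g'(Z)]\\&=\tfrac12\mathbb E[g'(Z+t)-g'(Z)]^2+\tfrac12\big[\mathbb E g'(Z+t)^2-\mathbb E g'(Z)^2\big].\end{aligned}$$
The first term is positive. The second is nonnegative, because $g'(x)^2$ is nondecreasing in $|x|$ and $\mathbb P(|Z+t|\le r)\le\mathbb P(|Z|\le r)$ for a symmetric unimodal $Z$ [1].

*The case $t>a$.* The score
$$S(x):=\partial_a\log p_a(x)=\omega\, g'(x-a)-(1-\omega)\,g'(x+a)$$
is even and locally of bounded variation. Put $\Delta_t(x):=f(x-t)-f(x+t)$. Since $h(a,t)=\int f(x-t)S(x)\,dx$, we have $2\partial_th=\int\Delta_t\,dS$. With $\chi:=\Delta_t/(A+B)$, the product rule gives
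$$2\partial_th=\int f(z)\,[\chi(z+a)-\chi(z-a)]\,dg'(z)+\int\Delta_t\,\omega'\,[g'(x+a)+g'(x-a)]\,dx.$$
In the second integral, $\Delta_t$ and the bracket both have the sign of $x$ or vanish, so that integral is nonnegative.

For the first integral, observe that $\chi$ is odd and that
$$\chi(x)=\frac{f(x-t)}{f(x-a)}\cdot\Big(1-\frac{f(x+t)}{f(x-t)}\Big)\cdot\omega(x).$$
When $t\ge a$, all three factors are nonnegative and nondecreasing on $[0,\infty)$. Thus $\chi$ is nondecreasing on $\mathbb R$.

The measure $dg'$ is symmetric and nonzero. Let $z\ge0$ be in its support. By (5.3), $\omega$ is strictly increasing on $(z-a,z+a)$. Also $g$ is strictly increasing on $[z,\infty)$, so the middle factor is positive at $z+a$. Hence $\chi(z+a)>\chi(z-a)$. We conclude that $\partial_th>0$ for $t\ge a$, so $h(a,t)>0$ for $t>a$.

*The case $t<a$.* For $u=\pm t$, define the Wronskian
$$W_u(x):=f(x-u)f(x-a)\,[g'(x-u)-g'(x-a)].$$
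It is nonnegative, and it has the reflection symmetry $W_u(-x)=W_u(x+a+u)$. The quotient rule gives
$$-\rho'(x)=\frac{1}{(A+B)^2}\sum_{u=\pm t}[W_u(x)-W_u(-x)].$$
The function $\Lambda:=A(A-B)/(A+B)^2=w(1+w)/2$ vanishes at zero and is nondecreasing on $[0,\infty)$. By (5.1) and Fubini's theorem,
$$-h(a,t)=\sum_{u=\pm t}\int_0^\infty\Lambda'(x)E_u(x)\,dx,\qquad E_u(x):=\int_x^\infty\frac{W_u(y)-W_u(-y)}{A(y)}\,dy.\tag{5.4}$$
We will show that $E_u\ge0$. Put $m:=(a+u)/2$ and $\delta:=(a-u)/2$. Both are positive, and $m+\delta=a$.

If $y\ge\delta$, then $|y-a|\le y+2m-a$, so $A(y)\ge A(y+2m)$. The reflection symmetry then gives
$$\frac{W_u(-y)}{A(y)}\le \frac{W_u(y+2m)}{A(y+2m)}.$$
Therefore
$$E_u(x)\ge\int_x^{x+2m}\frac{W_u(y)}{A(y)}\,dy\ge0\qquad(x\ge\delta).\tag{5.5}$$

To handle $x<\delta$, define for $y\ge0$
$$P(y):=f(y+u)\frac{B(y)}{A(y)},\qquad N(y):=f(y-u)-P(y).$$
The ratio $f(y+u)/f(y-u)=e^{g(u-y)-g(u+y)}$ is nonincreasing in $u$ and equals $A/B$ at $u=-a$. Hence $N\ge0$. We have the three identities
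$$\begin{aligned}W_u(y)/A(y)&=f(y-u)\,[g'(y-u)+g'(a-y)],\\ W_u(-y)/A(y)&=P(y)\,[g'(y+a)-g'(y+u)],\\ P'(y)&=-P(y)\,[g'(y+u)+g'(y+a)+g'(a-y)].\end{aligned}$$
Together they give
$$\frac{W_u(y)-W_u(-y)}{A(y)}+N'(y)=N(y)\,g'(a-y)+2P(y)\,[g'(a-y)-g'(-u-y)].$$
The right side is nonnegative on $[0,\delta]$, since $a-y>0$ there and $a>-u$. Integrating over $[x,\delta]$,
$$E_u(x)\ge N(x)+E_u(\delta)-N(\delta).$$

Because $\delta+u=a-\delta$, we have $N(\delta)=f(\delta-u)-f(\delta+a)$. By (5.5) and the first of the three identities,
$$\begin{aligned}E_u(\delta)&\ge\int_{a-m}^{a+m}f(y-u)\,[g'(y-u)+g'(a-y)]\,dy\\&=N(\delta)+\int_0^m g'(z)\,[f(2\delta-z)-f(2\delta+z)]\,dz\\&\ge N(\delta).\end{aligned}$$
Thus
$$E_u(x)\ge N(x)\ge0\qquad(0\le x<\delta).\tag{5.6}$$
This proves $h(a,t)\le0$.

For strictness, take $u=t$. The set of $x>0$ with $w'(x)>0$ has positive measure. At almost every such $x$ we have $\Lambda'(x)>0$ and $w(x)>0$, and $g'$ is not constant on $(x-a,x+a)$.

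If $x<\delta$, then $N(x)\ge f(x-t)(1-B/A)>0$. If $x\ge\delta$, the integral in (5.5) is positive. Otherwise $g'$ would be constant on the overlapping intervals $(y-a,y-t)$ for $x<y<x+a+t$, and their union is $(x-a,x+a)$. In both cases $E_t(x)>0$, so (5.4) gives $h(a,t)<0$. ∎

### 5.4 Student components

*Proof of Lemma 5 for $f\propto(1+x^2)^{-\kappa}$.* We omit the normalizing constant and assume $t\ne a$. For $x>0$ and $0\le z<1$, define
$$b:=1+x^2+a^2,\quad \xi:=\frac{2x}b,\quad r:=\frac b{1+x^2+t^2},\quad J_\pm(z):=(1-z)^{-\kappa}\pm(1+z)^{-\kappa}.$$
Then $A-B=b^{-\kappa}J_-(a\xi)$ and $\rho=\Psi(r,\xi)$, where
$$\Psi(r,\xi):=r^\kappa\,\frac{J_+(tr\xi)}{J_+(a\xi)}.$$

The function $\Psi$ is strictly increasing in $r$. The power series of $J_+$ has nonnegative coefficients, so $zJ_+'(z)/J_+(z)$ is nondecreasing. Hence $\Psi$ is nondecreasing in $\xi$ when $tr\ge a$, and nonincreasing in $\xi$ when $tr\le a$. Note also that $r'(x)$ has the sign of $t-a$, and that
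$$tr-a=\frac{(t-a)(1+x^2-ta)}{1+x^2+t^2}.\tag{5.7}$$

The function $A-B$ is positive on $(0,\infty)$ and vanishes at both ends. Decomposing it into level sets in (5.1) gives
$$h(a,t)=\int_0^\infty\sum_{(x_-,x_+)}[\rho(x_+)-\rho(x_-)]\,dc,$$
where the sum runs over the component intervals of $\{A-B>c\}$. It suffices to show that every bracket has the sign of $t-a$.

Use subscripts $\pm$ for values at $x_\pm$. Since $A-B$ is increasing on $[0,a]$, we have $x_+\ge a$. Since $A-B$ takes the same value at both endpoints while $b_+>b_-$, we have $\xi_+>\xi_-$.

Suppose first that $1+x_+^2\ge ta$, which always holds when $t<a$. Move from $(r_-,\xi_-)$ to $(r_+,\xi_-)$, and then to $(r_+,\xi_+)$. The first move changes $\Psi$ strictly in the direction of $t-a$. By (5.7), the second changes it weakly in the same direction.

Suppose instead that $1+x_+^2<ta$. Then $t>a$, and $(t-x)(t+x)>1$ for $0<x\le x_+$. For $y>0$,
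$$|f'(y)|=2\kappa\cdot\frac y{1+y^2}\cdot f(y).$$
Both variable factors are larger at $t-x$ than at $t+x$. Thus $p_t'(x)>0$ on $(0,x_+]$, and $p_t(x_+)>p_t(x_-)$. The function $w=J_-(a\xi)/J_+(a\xi)$ is increasing in $\xi$, so $w_+>w_-$. Because $\rho=2p_tw/(A-B)$, we obtain $\rho(x_+)>\rho(x_-)$.

Finally, decompose the last integral in (5.2) in the same way, taking $a=0$ and replacing $A-B$ by $|f'|=\kappa\xi b^{-\kappa}$. Again $\xi_+>\xi_-$ and $r_+>r_-$. Now $\Psi$ is increasing in both arguments, so $h_0(t)>0$. ∎

### 5.5 Direction of the population iterates

*Proof of Lemma 3.* Let $\theta\neq0$. Pairing $y$ with $-y$, we find
$$-\langle\nabla_\eta Q(0|\theta),\theta\rangle=\begin{cases}\mathbb E\,w_\theta(Y)\psi(Y)\langle Y,\theta\rangle&\text{in case (L)},\\ \mathbb E\,[\omega_\theta(Y)\psi(Y-\theta)-\omega_\theta(-Y)\psi(Y+\theta)]\langle Y,\theta\rangle&\text{in case (T)}.\end{cases}$$
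Each integrand is nonnegative, and is positive on a set of positive measure. So $M(\theta)\ne0$. When $\theta=ae$, symmetry puts $M(\theta)$ on the line through $e$, and convexity of $Q$ puts it on the positive half of that line.

In the remaining assertions $d\ge2$, so $G$ is concave. It is strictly increasing because it tends to infinity. We use a parity argument of the kind familiar from correlation inequalities [7].

Take coordinates in which $e_1,e_2$ are the first two axes. Any function $u$ splits as
$$u=u_\emptyset+u_1+u_2+u_{12},$$
where $u_S$ is odd in $y_j$ for $j\in S$ and even in $y_j$ for $j\in\{1,2\}\setminus S$. Let $\mathcal P$ be the set of functions whose four parts are nonnegative on $\{y_1,y_2>0\}$. This set is closed under multiplication. Each product of parts of its members has a nonnegative integral whenever it is integrable.

The following functions belong to $\mathcal P$.

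* The density $p_{\theta^*}$. Its only nonzero parts are the parts $\emptyset$ and $12$ of $f(y-\theta^*)$. Put $F:=e^{-G}$, $q:=\|y\|^2+\|\theta^*\|^2$, $q_1:=2\alpha y_1$ and $q_2:=2\beta y_2$. Then
$$4(p_{\theta^*})_{12}=F(q-q_1-q_2)+F(q+q_1+q_2)-F(q-q_1+q_2)-F(q+q_1-q_2).$$
This is strictly positive for $y_1,y_2>0$, because $F$ is strictly convex.
* The weight $\omega_\theta=\frac12+\frac12w_\theta$. Here $w_\theta$ is odd in $y_1$, even in $y_2$, and strictly positive for $y_1>0$.
* The function $\tilde\psi(y):=\psi(y-\theta)$. It is even in $y_2$, and $\psi$ is positive and radially nonincreasing.
* The coordinates $y_1$ and $y_2$.

Expanding (2.1) into parts and keeping a single term,
$$\langle\nabla L(\theta),e_2\rangle=2\int p_{\theta^*}\,\omega_\theta\,\tilde\psi\,y_2\ \ge\ \int(p_{\theta^*})_{12}\,w_\theta\,\tilde\psi_\emptyset\,y_2\ >\ 0.$$

By symmetry, $M(\theta)$ lies in the span of $e_1$ and $e_2$. In case (T), both coordinates of the numerator in (2.2) are integrals of members of $\mathcal P$, so they are nonnegative.

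In case (L), write $M(\theta)=\epsilon_1\eta_1e_1+\epsilon_2\eta_2e_2$, with $\eta_j\ge0$ and $\epsilon_j=\pm1$. Put $\tilde g(y):=g(y-\eta_1e_1-\eta_2e_2)$. On $\{y_1,y_2>0\}$, the parts $\tilde g_1$ and $\tilde g_2$ are nonpositive because $G$ is increasing. The part $\tilde g_{12}$ is nonpositive there because $G$ is concave. With $\mu:=p_{\theta^*}\omega_\theta\in\mathcal P$,
$$Q(\epsilon_1\eta_1e_1+\epsilon_2\eta_2e_2\,|\,\theta)=\text{const}+2\sum_{S\ne\emptyset}\Big(\prod_{j\in S}\epsilon_j\Big)\int\mu_S\,\tilde g_S,$$
where the constant does not depend on the signs. Each integral is nonpositive, so the signs $\epsilon_1=\epsilon_2=1$ give the least value. Uniqueness of the minimizer gives $M(\theta)=\eta_1e_1+\eta_2e_2$. ∎

### 5.6 Spurious maxima and discussion

*Proof of Proposition 3.* For part 1, let $f(x)=f_1(x_1)f_1(x_2)$, where $f_1=e^{-g_1}\propto\exp(-\sqrt{c^2+x^2})$. With $Z\sim f_1$, put
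$$I_1:=\mathbb E\,g_1'(Z)^2\le1,\qquad I_2:=\mathbb E\,[g_1'(Z)^2-g_1''(Z)]^2.$$
Since $g_1''(x)=c^2(c^2+x^2)^{-3/2}$, we have $I_2\to\infty$ as $c\to0$. Fix $c$ with $I_2>16$.

Take $\theta^*=\varepsilon(1,1)$ and $\theta=\varepsilon(a,b)$, with $(a,b)$ in the square $[0,2]\times[-2,0]$. Every derivative of $g_1$ is bounded. Hence, uniformly in $y$ and $(a,b)$,
$$\frac{p_\theta(y)}{f(y)}=1+\frac{\theta^\top\nabla^2f(y)\,\theta}{2f(y)}+O(\varepsilon^4),$$
and the same holds for $\theta^*$. It follows that
$$L(\theta^*)-L(\theta)=\frac12\int\frac{(p_\theta-p_{\theta^*})^2}{f}+O(\varepsilon^6)=\frac{\varepsilon^4}8\,\Phi(a,b)+O(\varepsilon^6),$$
where
$$\Phi(a,b):=I_2\,[(a^2-1)^2+(b^2-1)^2]+4I_1^2\,(ab-1)^2.$$
The cross terms vanish because $\int f_1'=\int f_1''=0$. On the boundary of the square $\Phi\ge I_2>16$, whereas $\Phi(1,-1)\le16$. For small $\varepsilon$, therefore, $L$ has a local maximizer inside the scaled square. That square contains neither $\theta^*$ nor $-\theta^*$.

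For part 2, let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. Take $f=\frac12\phi_1+\frac12\phi_\sigma$ with $\sigma<1$, and $\theta^*=\frac12$. Then $\mathbb EY^2=\frac34+\frac12\sigma^2$. With $R_\sigma:=\phi_\sigma/\phi_1$,
$$\frac{p_\theta(y)}{p_0(y)}\le e^{-\theta^2/2}\cosh(\theta y)\,[1+R_\sigma(y-\theta)]\,[1+R_\sigma(y+\theta)].$$
Using $\log\cosh z\le z^2/2$ and the symmetry of $Y$,
$$L(\pm\tfrac14)-L(0)\le\tfrac1{32}(\mathbb EY^2-1)+2\,\mathbb E\log[1+R_\sigma(Y-\tfrac14)].$$
We have $R_\sigma\le1/\sigma$, and $R_\sigma(x)\to0$ uniformly on $|x|\ge\sqrt\sigma$ as $\sigma\to0$. Also $\mathbb P(|Y-\frac14|<\sqrt\sigma)=O(\sqrt\sigma)$. So the right side tends to $-1/128$. For small $\sigma$, the function $L$ has a local maximizer in $(-\frac14,\frac14)$. ∎

One case of the model in [11] is not decided here, namely spherical log-concave components in dimension $d\ge2$ with $G$ not concave. An example is $g(x)=\|x\|^4$. Lemmas 1 and 2 hold for this density, since their proofs in case (L) never use concavity of $G$. Our proof of Lemma 3 does use it, and we do not know whether that lemma remains true without it.
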